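# Exact Mini-batch Tempered MCMC at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wong argued that a Metropolis–Hastings chain using mini-batches of size $n^\tau$ asymptotically samples the posterior at temperature $n^{1-\lambda}$, provided $\lambda<\tau$. We remove this restriction, and for a broad class of models we also remove the asymptotics. Our sampler, STINT (STIck-breaking miNi-batch Tempering), reads at most one random observation per update and never rejects. For finite mixtures, topic models and Dirichlet process mixtures, its invariant distribution is exactly the tempered posterior, at every sample size and temperature. In finite dimension we bound its spectral gap in terms of that of the full-data Langevin diffusion, with optimal dependence on the temperature. For general models with bounded log likelihood variance, a variant has total variation error $O(\log n/n)$ for all $\tau\ge0$ and $0\le\lambda\le1$. We also prove that no reweighting of mini-batches can reach $\lambda>\tau$.

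## 1 Introduction

Given observations $x_1,\dots,x_n$ and a prior $\pi_0$, Markov chain Monte Carlo builds a chain whose invariant distribution is the posterior. Write
$$l_i(\theta)=\log p(x_i|\theta),\qquad \mu(\theta)=\frac1n\sum_i l_i(\theta),\qquad \sigma_\theta^2=\frac1n\sum_i(l_i(\theta)-\mu(\theta))^2 .$$
The posterior at temperature $T$ is
$$\pi_T(d\theta)\propto e^{\beta\mu(\theta)}\pi_0(d\theta),\qquad \beta=n/T .$$
A Metropolis–Hastings (MH) step for $\pi_T$ reads all $n$ observations, even when $\beta\ll n$.

The MINT algorithm of Li and Wong [1] replaces $\mu$ by an average over $m=n^\tau$ observations. Their main result, derived under a normal approximation, says that if $\beta=n^\lambda$ with $\lambda<\tau$, and $\sigma_\theta^2/\mu(\theta)$ is bounded, then the invariant distribution is asymptotically $\pi_T$. They leave open the rate of convergence and the extension to Gibbs sampling.

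In this paper we strengthen this link between mini-batching and tempering by changing the augmentation. Our chain does not keep a batch in its state. Each observation instead moves the parameter a random distance, and the law of that distance sets the temperature. Our contributions are as follows.

1. **No restriction on $\lambda$ and $\tau$.** For general models, using only likelihood values and prior draws, we obtain total variation error $O(\log n/n)$ at every $T\ge1$ and every batch size (Theorem 4). For $\lambda>\tau$, no sampler of MINT's form can do this, however its weights are corrected (Proposition 1).
2. **Exactness.** The error is zero for models with categorical latent variables (Theorem 1) and for Dirichlet process mixtures (Theorem 3). The sampler then needs only the Gibbs imputation of one observation, with no bounds, gradients or tuning. Exactness extends to all smooth models on a box, given a derivative bound.
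3. **A rate.** For mixture weights with Dirichlet parameters at least 1, $O(\beta+|\alpha|)$ updates match one unit of time of the full-data Langevin diffusion, where $|\alpha|$ is the total prior mass. The constant is universal. The general comparison (Theorem 2) needs neither log-concavity nor a bounded log likelihood, and the order $\beta$ is optimal (Proposition 2).

## 2 Related work

**The augmented batch approach.** Wu, Wang and Wong [2] prove convergence to $\pi_T$ in dimension $d$ when $m\gg d\beta^{2+\epsilon}\log\beta$, so for $\lambda<\tau/2$. Zhao and Tang [3] obtain total variation error $\tilde O(\beta/m+\beta^2r^2/m)$, given a reference point within distance $r$ of the optimum. With control variates computed from the full data, they and Quiroz et al. [4] also approximate the untempered posterior. All of these invariant distributions are inexact. The block-Poisson method [5] recovers exact expectations through a sign correction.

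**The bound based approach.** PoissonMH [6] and TunaMH [7] are exact given two-sided bounds on the log likelihood terms or their increments. Their spectral gaps are compared with that of full-batch MH, at an expected batch size quadratic in the bound. The zig-zag process [8] is exact with one observation per proposed event, given derivative bounds. Exactness in finite dimension under such bounds is therefore not new in itself. To our knowledge, Theorems 2–4 have no counterpart for these methods. General limits on subsampling are studied in [9].

**The stochastic gradient approach.** Patterson and Teh [10] and Baker et al. [11] sample probability vectors from mini-batches by writing them as normalized gamma variables, as we do. Their chains are biased at a fixed step size.

Our update has several ancestors. With labels drawn from a fixed law, it is the Feigin–Tweedie chain [12], which preserves a Dirichlet process by Sethuraman's identity [13]. Diaconis and Freedman [14] discuss a state-dependent version on an interval. The update is also a randomized form of Newton's recursion [15]. The flux computation behind Lemma 1 is familiar from models of gene expression with exponential bursts [16, 17]. Our observation is that labels imputed from a random data point produce exactly $\pi_T$. Ordinary data augmentation is unavailable for fractional powers of a mixture likelihood, which arise for instance in [18].

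## 3 Stick-breaking Mini-batch Tempering

### 3.1 The algorithm

Let $\theta=(\theta_k)$ have finitely many coordinates, divided into blocks indexed by $j$. Each block is a positive probability vector with an independent Dirichlet prior, with parameters $\alpha_k>0$. A box with the uniform prior is the case of two coordinates per block and $\alpha_k=1$.

For a positive vector $g$, let $S_j=\sum_{k\in j}g_k$, and let $\theta(g)$ be $g$ normalized within each block. Write $D_k=g_k\,\partial/\partial g_k$. We assume the following.

**Condition (M).** There are numbers $c_{ij}\ge0$, with $\sum_jc_{ij}=c>0$ for every $i$, such that
$$\tilde l_i(g)=l_i(\theta(g))+\sum_jc_{ij}\log S_j$$
is smooth and nondecreasing in each coordinate.

Then $\rho_{ik}=D_k\tilde l_i$ is nonnegative and depends only on $\theta(g)$. Euler's identity gives $\sum_{k\in j}\rho_{ik}=c_{ij}$.

The main case is a *polynomial model*,
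$$p(x_i|\theta)=\sum_zw_i(z)\prod_k\theta_k^{z_k},\qquad w_i\ge0,$$
where $z$ ranges over nonnegative integer vectors with block sums $c_{ij}$. Here $z$ counts the $c$ latent categorical draws behind $x_i$. Condition (M) holds automatically, and $\rho_{ik}=\mathbb E[z_k|x_i,\theta]$.

Put
$$|\alpha|=\sum_k\alpha_k,\qquad N_j=\sum_{k\in j}\alpha_k+\frac\beta n\sum_ic_{ij},\qquad N=\sum_jN_j=|\alpha|+c\beta .$$

> **Algorithm 1 (one STINT update).**
> 1. With probability $|\alpha|/N$, draw a label $k$ with probability $\alpha_k/|\alpha|$. Otherwise draw $i$ uniformly, then draw $k$ with probability $\rho_{ik}(\theta)/c$.
> 2. Let $j$ be the block of $k$, and draw $B\sim\mathrm{Beta}(1,N_j)$.
> 3. Multiply block $j$ of $\theta$ by $1-B$, then add $B$ to $\theta_k$.

In a polynomial model, step 1 imputes the latent draws of $x_i$ and picks one of them at random. A mini-batch iteration consists of $m$ updates, so it reads at most $m$ observations.

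Denote the kernel of one update by $P$. It chooses label $k$ with probability $a_k(\theta)/N$, where
$$a_k=\alpha_k+\frac\beta n\sum_i\rho_{ik}.$$

### 3.2 Analysis

**Theorem 1.** *Under (M), for every dataset and every $T>0$, the kernel $P$ leaves $\pi_T$ invariant and is uniformly ergodic. The same holds for $P^m$, for every batch size $m\ge1$.*

We augment $\theta$ with the block totals $S_j$. Let
$$H(g)=\prod_kg_k^{\alpha_k}\exp\Big(\frac\beta n\sum_i\tilde l_i(g)\Big),\qquad \nu(dg)\propto H(g)\prod_k e^{-g_k}\frac{dg_k}{g_k}.$$
By (M), $l_i\le\tilde l_i(1,\dots,1)$, so $\pi_T$ is proper. The function $H$ is homogeneous of degree $N_j$ in block $j$. Hence, under $\nu$, the variables $\theta(g)\sim\pi_T$ and $S_j\sim\mathrm{Gamma}(N_j,1)$ are all independent.

In this subsection $g\sim\nu$, the variable $\xi\sim\mathrm{Exp}(1)$ is independent of $g$, and $e_k$ is the $k$th unit vector. Functions of $\theta$ are also regarded as functions of $g$.

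**Lemma 1.** *For measurable $\psi\ge0$, we have $\mathbb E[a_k(g)\,\psi(g+\xi e_k)]=\mathbb E[g_k\,\psi(g)]$.*

*Proof.* Fix all coordinates except the $k$th. We have $D_kH=a_kH$. Also $H(0+)=0$, by (M) and $\alpha_k>0$. Therefore
$$\int_0^\infty H'(y)e^{-y}\int_y^\infty\psi(s)e^{-(s-y)}\,ds\,dy=\int_0^\infty\psi(s)H(s)e^{-s}\,ds .$$
Now integrate over the other coordinates. ∎

*Proof of Theorem 1.* Replacing $g$ by $g+\xi e_k$ changes $\theta$ as in step 3, with $B=\xi/(S_j+\xi)$. This variable is $\mathrm{Beta}(1,N_j)$ and independent of $\theta$. So for $f=f(\theta)\ge0$,
$$\pi_T(Pf)=\frac1N\sum_k\mathbb E[a_kf(g+\xi e_k)]=\frac1N\sum_j\mathbb E[S_jf(\theta)]=\pi_T(f).$$

For ergodicity, consider the event that the next updates are prior draws of all the labels, once each, in a fixed order. Its probability is positive and does not depend on $\theta$. On this event each block becomes $\theta'=w_0\theta+w$, where $(w_0,w)$ has a positive continuous density on an open simplex, independently across blocks.

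Fix a small $\delta>0$. If all $\theta'_k\ge2\delta$ and $w_0\in[\delta/2,\delta]$, then all $w_k\ge\delta$. The density of $\theta'$ on $\{\min_k\theta_k'\ge2\delta\}$ is therefore bounded below, uniformly in $\theta$. This is Doeblin's condition. ∎

We turn to the rate. The chain need not be reversible, and we define
$$\mathrm{Gap}(P)=\inf_f\frac{\langle f,(I-P)f\rangle_{\pi_T}}{\mathrm{Var}_{\pi_T}f}.$$
For centered $f$ we have $\|\tfrac12(I+P)f\|^2\le\tfrac12\|f\|^2+\tfrac12\langle f,Pf\rangle$. Each step of the lazy chain therefore multiplies the $\chi^2$ divergence from $\pi_T$ by at most $1-\mathrm{Gap}(P)/2$.

Our benchmark is the full-data Langevin diffusion for $\nu$ in the coordinates $\log g_k$, preconditioned by weights $1/\omega_k$. We allow two choices:

- $\omega_k=1+g_k$, the complete-data information with unit damping; or
- $\omega_k$ is a constant with $\omega_k\ge\max(1,\sup a_k)$.

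Let $\gamma\in(0,1]$ be a lower bound on the spectral gap of this diffusion, that is,
$$\gamma\,\mathrm{Var}_\nu h\le\sum_k\mathbb E\frac{(D_kh)^2}{\omega_k}\qquad\text{for all }h\in C_c^\infty. \tag{1}$$
Let $\kappa\ge1$ satisfy
$$\sum_{k\ne k'}(D_ka_{k'})\,v_kv_{k'}\le\kappa\sum_ka_kv_k^2\qquad\text{for all }g\text{ and }v. \tag{2}$$
Finally, put $\alpha_*=\min(1,\min_k\alpha_k)$.

**Theorem 2.** *(a) Under (M), (1) and (2), at every temperature,*
$$\mathrm{Gap}(P)\ge\frac{\alpha_*\,\gamma}{36\,\kappa^2\,(|\alpha|+c\beta)} .$$
*Every polynomial model satisfies (2) with $\kappa=c$.*

*(b) For a polynomial model at $T=1$, let $P_{\rm G}$ be the Gibbs sampler that imputes the latent counts of all $n$ observations and then redraws $\theta$. Then $\mathrm{Gap}(P)\ge\alpha_*\mathrm{Gap}(P_{\rm G})/(4N)$.*

The proof rests on an exact formula for the Dirichlet form. By density, it is enough to treat bounded continuous $f=f(\theta)$. Put
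$$J_kf(g)=\int_0^\infty f(g+se_k)e^{-s}ds,\qquad d_k=J_kf-f .$$
Differentiation gives $\partial J_kf/\partial g_k=d_k$.

**Lemma 2.** $\;2N\langle f,(I-P)f\rangle=\sum_k\mathbb E[(a_k+g_k)d_k^2]$.

*Proof.* By stationarity, the left side equals
$$\sum_k\mathbb E\big[a_k(f(g+\xi e_k)-f(g))^2\big]=\sum_k\mathbb E\big[a_kd_k^2+a_k\mathrm{Var}_\xi f(g+\xi e_k)\big].$$
Let $y(s)=J_kf(g+se_k)$, so that $f(g+se_k)=y(s)-y'(s)$. Since $(e^{-s}y^2)'=e^{-s}(2yy'-y^2)$,
$$\int_0^\infty(y-y')^2e^{-s}ds=y(0)^2+\int_0^\infty(y')^2e^{-s}ds .$$
Thus $\mathrm{Var}_\xi f(g+\xi e_k)=\mathbb E_\xi\, d_k(g+\xi e_k)^2$. Apply Lemma 1 with $\psi=d_k^2$. ∎

*Proof of Theorem 2(a).* We use the dual $L^2$ method, which goes back to Hörmander; see [19]. The adjoint of $D_k$ in $L^2(\nu)$ is $D_k^*=-D_k-(a_k-g_k)$. For $h\in C_c^\infty$, set
$$v_k=\frac{D_kh}{\omega_k},\qquad\phi_k=D_k^*v_k,\qquad Ah=\sum_k\phi_k,$$
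$$F=\|Ah\|^2,\qquad Q=\sum_k\mathbb E[\omega_kv_k^2],\qquad X^2=\sum_k\|\phi_k\|^2 .$$
By (1), $Q=\langle h-\nu(h),Ah\rangle\le\sqrt{QF/\gamma}$. Hence $Q\le F/\gamma$.

*Step 1: weighted norms of $v$.* Integration by parts gives $2\langle\phi_k,v_k\rangle=-\mathbb E[(a_k-g_k)v_k^2]$. Each $\omega_k$ dominates 1 and one of $a_k$, $g_k$. By Cauchy–Schwarz,
$$\sum_k\mathbb E[a_kv_k^2]\le Q+2X\sqrt Q,\qquad\sum_k\mathbb E[g_kv_k^2]\le Q+2X\sqrt Q . \tag{3}$$

*Step 2: a bound on $X$.* For $k\ne k'$ we have $D_kD_{k'}^*=D_{k'}^*D_k-(D_ka_{k'})$. Since $\omega_k$ depends only on $g_k$,
$$\langle\phi_k,\phi_{k'}\rangle=\mathbb E\frac{(D_kD_{k'}h)^2}{\omega_k\omega_{k'}}-\mathbb E[(D_ka_{k'})v_kv_{k'}].$$
Sum over $k\ne k'$, discard the squares, and apply (2) and (3). This gives
$$X^2\le F+\kappa(Q+2X\sqrt Q)\le F+\kappa Q+\tfrac12X^2+2\kappa^2Q .$$
Hence $X^2\le8\kappa^2F/\gamma$.

*Step 3: pairing with $f$.* Writing $f=J_kf-d_k$, we find
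$$\langle f,\phi_k\rangle=\mathbb E[g_kd_kv_k]-\mathbb E[d_k\phi_k].$$
By Cauchy–Schwarz, Lemma 2 and $a_k\ge\alpha_*$,
$$\langle f,Ah\rangle^2\le2N\langle f,(I-P)f\rangle\Big(\sum_k\mathbb E[g_kv_k^2]+\frac{X^2}{\alpha_*}\Big).$$
By (3) and Step 2, the last factor is at most $2Q+2X^2/\alpha_*\le18\kappa^2F/(\alpha_*\gamma)$. So
$$\langle f,Ah\rangle^2\le\frac{36\kappa^2N}{\alpha_*\gamma}\,\langle f,(I-P)f\rangle\,\|Ah\|^2. \tag{4}$$

*Step 4: density.* Since $\omega_k\ge1$, each coordinate $\int_1^{g_k}\sqrt{\omega_k(s)}\,ds/s$ ranges over all of $\mathbb R$. In these coordinates $A=-\Delta+\nabla V\cdot\nabla$, where $e^{-V}$ is the smooth density of $\nu$. Such an operator is essentially self-adjoint on $C_c^\infty$ [20, §3.2].

A function orthogonal to every $Ah$ therefore lies in the kernel of the closure of $A$, and is constant by (1). So we may let $Ah\to f-\nu(f)$ in (4), which proves the bound.

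Finally, in a polynomial model $D_k\rho_{ik'}=\mathrm{Cov}(z_k,z_{k'}|x_i,\theta)$. Hence
$$\sum_{k\ne k'}(D_k\rho_{ik'})v_kv_{k'}\le\mathbb E[(z\cdot v)^2|x_i,\theta]\le c\sum_k\rho_{ik}v_k^2 .$$
Summing over $i$ gives (2) with $\kappa=c$. ∎

*Proof of Theorem 2(b).* Given all the latent counts $Z$, the $g_k$ are independent gamma variables of rate 1. Such a variable satisfies $\mathrm{Var}\,\psi(g_k)\le\mathbb E[g_k\psi'(g_k)^2]$, since the Laguerre operator has spectral gap 1 [20, §2.7].

Apply the Efron–Stein inequality given $Z$, writing $f=J_kf-d_k$ in coordinate $k$. With Lemma 2, this gives
$$\mathbb E\,\mathrm{Var}(f|Z)\le2\sum_k\mathbb E[(g_k+1)d_k^2]\le\frac{4N}{\alpha_*}\langle f,(I-P)f\rangle .$$
The left side equals $\langle f,(I-P_{\rm G})f\rangle$. ∎

### 3.3 STINT in practice

The temperature and the batch size can now be chosen separately. Suppose $c$, $\kappa$ and the prior are fixed. Then the lazy chain reduces the $\chi^2$ divergence by a constant factor every $O(1+n^{\lambda-\tau}/\gamma)$ mini-batches. The comparison between $\lambda$ and $\tau$ thus governs only speed.

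Two results, proved in the appendix, put this in context. Both concern coin tossing, where $x_i\in\{0,1\}$ and $p(1|\theta)=\theta$.

Call a sampler *batch-weighted* if its invariant law for $\theta$ has the form
$$f_x\propto\sum_{|I|=m}w_I(d\theta;x_I),$$
where each $w_I$ is a finite nonnegative measure that depends on the data only through $x_I$. This covers MINT, with or without replacement, and every correction of its weight computed from the batch.

**Proposition 1.** *Let the prior be uniform on $[0,1]$ or on $[1/4,3/4]$. If $\beta\le n$ and $m/\beta\to0$, every sequence of batch-weighted samplers satisfies $\liminf\max_x\|f_x-\pi_T\|_{\rm TV}\ge1/2$.*

**Proposition 2.** *Let the prior be uniform on $[0,1]$ and fix $\beta$. Consider any rule that updates $\theta$ from $m$ observations drawn with replacement, and that preserves $\pi_T$ for all datasets of all sizes. On a dataset with equally many zeros and ones, its gap is at most $2m(\beta+2)/\beta^2$.*

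On this dataset, Corollary 1 below gives STINT a gap of at least $\beta/(36(\beta+2)^2)$ with $m=1$. The two bounds have the same order.

## 4 Examples: sampling with STINT

### 4.1 Mixture weights

Let $p(x|\theta)=\sum_{k=1}^K\theta_kq_k(x)$ with $K\ge2$, so that $c=1$. A data step draws $k$ with probability proportional to $\theta_kq_k(x_i)$.

Let $b_k^+$ be $\beta$ times the fraction of observations with $q_k(x_i)>0$. Let $b_k^-$ be $\beta$ times the fraction at which $q_k$ is the only positive component.

**Corollary 1.** *If all $\alpha_k\ge1$, then*
$$\mathrm{Gap}(P)\ge\frac1{36N}\min_k\frac{\alpha_k+b_k^--1}{\alpha_k+b_k^+}.$$

*Proof.* Assume the minimum is positive. The Lebesgue density $e^{-V(g)}$ of $\nu$ is $\prod_kg_k^{\alpha_k+b_k^--1}$ times a log-concave function. The Brascamp–Lieb inequality [21] states that $\mathrm{Var}\,h\le\mathbb E[\nabla h^\top(\nabla^2V)^{-1}\nabla h]$ when $\nabla^2V\succ0$. It gives
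$$\mathrm{Var}_\nu h\le\sum_k\frac{\mathbb E(D_kh)^2}{\alpha_k+b_k^--1}.$$
Apply Theorem 2(a) with $\omega_k=\alpha_k+b_k^+$. ∎

Suppose all $\alpha_k\ge2$. Then $1/\mathrm{Gap}(P)\le36N^2$ for all components and all data. If each component alone explains at least a fraction $\delta$ of the data, then $1/\mathrm{Gap}(P)\le36N/\delta$. At fixed $\beta$, neither bound involves $n$.

The order $N^2$ can occur. For two identical components and $\alpha=(2,2)$, the function $\theta_1-\frac12$ is an eigenfunction of $P$ with eigenvalue $1-4/(N(N+1))$.

### 4.2 Latent Dirichlet allocation

Let document $d$ have topic proportions $\eta_d$, and let $\varphi_1,\dots,\varphi_K$ be the topics. A token of word $w$ in document $d$ has likelihood
$$\sum_k\eta_{dk}\,\varphi_{kw}\prod_{k'\ne k}\Big(\sum_{w'}\varphi_{k'w'}\Big),$$
where each bracket equals 1. This is a polynomial model with $c=K+1$.

A data step imputes the topic $z$ of a random token, then chooses one of $\eta_d,\varphi_1,\dots,\varphi_K$ uniformly. It moves $\eta_d$ toward $z$, or $\varphi_z$ toward $w$, or any other topic toward a word drawn from that topic. By Theorem 1, this is an exact mini-batch Gibbs-type sampler for the model raised in the conclusion of [1].

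### 4.3 Logistic regression and other smooth models

Rescale a box to $[0,1]^d$ and suppose $|\partial_jl_i|\le L_j$. Then (M) holds with $c_{ij}=2L_j$. A data step picks $j$ with probability proportional to $L_j$. It moves the coordinate $t_j$ toward 1 with probability
$$t_j+t_j(1-t_j)\,\partial_jl_i/(2L_j),$$
and toward 0 otherwise.

Here $a_k\ge\beta L_j\theta_k$ for $k\in j$. If the second derivatives are bounded, then also $|D_ka_{k'}|\le C\beta\theta_k\theta_{k'}$ for $k\ne k'$. So (2) holds with $\kappa$ depending only on $d$ and the derivative bounds. This covers the logistic regression and Gaussian mixture likelihoods of [1], restricted to a box.

## 5 Mini-batch Dirichlet Process Sampler

### 5.1 Background

Let $\alpha$ be a finite nonzero measure on a Polish space, with total mass $|\alpha|$. The gamma process is $g=\sum_rs_r\delta_{u_r}$, where the points $(s_r,u_r)$ form a Poisson process with intensity $s^{-1}e^{-s}ds\,\alpha(du)$. Its total mass $S\sim\mathrm{Gamma}(|\alpha|,1)$ is independent of $G=g/S$, and $G$ is a Dirichlet process $\mathrm{DP}(\alpha)$.

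Write $\mathbb E_0$ for expectation under this law. For $\Psi\ge0$, the Mecke equation [22, Theorem 4.1] gives
$$\mathbb E_0\int\Psi(g,u)\,g(du)=\mathbb E_0\int\!\!\int_0^\infty\Psi(g+s\delta_u,u)\,e^{-s}ds\,\alpha(du). \tag{5}$$

Let $q_i(u)=q(x_i|u)$ be measurable, with $0<q_i\le C$. The algorithm does not use $C$, and needs no conjugacy or smoothness. The tempered posterior of the Dirichlet process mixture is
$$\Pi(dG)\propto H(G)\,\mathrm{DP}(\alpha)(dG),\qquad H(g)=\prod_i\Big(\int q_i\,dg\Big)^{\beta/n}.$$

### 5.2 The sampler

> **Algorithm 2.** Let $N=|\alpha|+\beta$.
> 1. With probability $|\alpha|/N$, draw $u\sim\alpha/|\alpha|$. Otherwise draw $i$ uniformly, then draw $u$ from the law proportional to $q_i(u)G(du)$.
> 2. Draw $B\sim\mathrm{Beta}(1,N)$ and replace $G$ by $(1-B)G+B\delta_u$.

A finitely supported $G$ stays finitely supported, and gains atoms only at prior draws. A data step evaluates one $q_i$ at the current atoms.

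**Theorem 3.** *For every dataset and every $\beta>0$, $\Pi$ is the unique invariant distribution of Algorithm 2. From any starting point, the chain $G_t$ can be coupled with a stationary chain $G'_t$ so that $\|G_t-G'_t\|_{\rm TV}\to0$ almost surely.*

*Proof. Invariance.* Tilt the gamma process by $H(g)=S^\beta H(G)$. Then $G\sim\Pi$ and $S\sim\mathrm{Gamma}(N,1)$ are independent. As before, the update amounts to adding $\xi\delta_u$ to $g$ and normalizing. The label $u$ has law $a(du|g)/N$, where
$$H(g)\,a(du|g)=H(g)\,\alpha(du)+\tfrac{d}{ds}H(g+s\delta_u)\big|_{s=0}\,g(du).$$

Let $\psi\ge0$, and write $H_s=H(g+s\delta_u)$ and $\psi_s=\psi(g+s\delta_u)$. Applying (5) to the second term gives
$$\begin{aligned}
\mathbb E_0\int H(g)\,\psi(g+\xi\delta_u)\,a(du|g)
&=\mathbb E_0\int\!\!\int_0^\infty\Big(H_0+\int_0^tH_s'\,ds\Big)\psi_t\,e^{-t}dt\,\alpha(du)\\
&=\mathbb E_0\int\!\!\int_0^\infty H_t\psi_t\,e^{-t}dt\,\alpha(du)\\
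&=\mathbb E_0[S\,H(g)\psi(g)].
\end{aligned}$$
The last step is (5) again. Take $\psi$ to be a function of $G$ and divide by $N\,\mathbb E_0H(g)$. The right side becomes $\Pi(\psi)$, which proves invariance.

*Convergence.* Choose $\epsilon>0$ so that $U_0=\{u:\min_iq_i(u)\ge\epsilon\}$ has $\alpha(U_0)>0$. Run two chains with the same type of step, index $i$, prior draw and $B$. At data steps, couple the labels maximally. Call a step a failure if the labels differ. Put
$$\Delta=\|G-G'\|_{\rm TV},\qquad e=(G\wedge G')(U_0),\qquad r=\Delta/e\in[0,\infty].$$
At a data step, both label laws dominate the measure
$$\frac{q_i\,(G\wedge G')}{\int q_i\,d(G\wedge G')+C\Delta}.$$
A failure therefore has probability at most $Cr/\epsilon$.

Without a failure, $r$ becomes $\Delta/\big(e+\mathbf 1_{U_0}(u)B/(1-B)\big)\le r$. It is at least halved by a prior draw with $u\in U_0$ and $B\ge1/2$, an event of probability $\eta=\alpha(U_0)2^{-N}/N$. Summing a geometric series, the probability of ever failing from a pair with ratio $r$ is at most $2Cr/(\epsilon\eta)$. This is at most $1/2$ when $r\le r_*=\epsilon\eta/(4C)$.

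From any pair, a prior draw in $U_0$ with $B$ close enough to 1 gives $r\le r_*$. This event has a fixed positive probability. By the strong Markov property, there are almost surely only finitely many failures. After the last one, each step multiplies $\Delta$ by $1-B$, so $\Delta\to0$. Uniqueness follows by starting the two chains from two invariant laws. ∎

### 5.3 General models

We now return to the generality of [1]. Let $\pi_0$ be a proper prior on a Polish space, and let each $p(x_i|\cdot)$ be positive and bounded above.

We treat the model as a mixture that is nearly always concentrated on one component. The idea parallels the Boltzmann law of populations with rare mutations [23].

Choose $\zeta>0$ and an integer $M\ge1$. Run Algorithm 2 with
$$\alpha=\zeta\pi_0,\qquad q_i(\theta)=p(x_i|\theta)^{\beta/M},$$
and with $M$ in the role of the exponent $\beta$, so that $N=\zeta+M$. Report $\theta\sim G$. By Theorem 3, the law of the reported value converges in total variation, from any start, to a limit $f$.

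**Theorem 4.** *For every dataset, temperature and batch size,*
$$\|f-\pi_T\|_{\rm TV}\le\zeta(1+\log M)+\log\int\exp\Big(\frac{n\beta^2\sigma_\theta^2}{2M}\Big)\pi_T(d\theta).$$
*In particular, suppose $\sigma_\theta\le\sigma$ for all $\theta$, and take $\zeta=1/n$ and $M=n^4$. Then for every $T\ge1$,*
$$\|f-\pi_T\|_{\rm TV}\le\frac{1+4\log n+\sigma^2/2}{n}.$$

*Proof.* Under the prior, (5) and the independence of $S$ and $G$ show that the pair $(\theta,G)$ can be written as
$$G=W\delta_\theta+(1-W)G',$$
with independent $\theta\sim\pi_0$, $W\sim\mathrm{Beta}(1,\zeta)$ and $G'\sim\mathrm{DP}(\alpha)$. Hence $H(G)\ge W^Me^{\beta\mu(\theta)}$, and
$$\mathbb EW^M=\prod_{r=1}^M\frac r{r+\zeta}\ge e^{-\zeta(1+\log M)}.$$

For the normalizing constant, the arithmetic–geometric mean inequality and Jensen's inequality give
$$H(G)\le\Big(\int\frac1n\sum_iq_i\,dG\Big)^M\le\int\Big(\frac1n\sum_iq_i\Big)^MdG .$$
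Since $|l_i-\mu|\le\sqrt n\,\sigma_\theta$, Hoeffding's lemma bounds the last integrand by $e^{\beta\mu(\theta)}R(\theta)$, where $R(\theta)=\exp(n\beta^2\sigma_\theta^2/(2M))$. The prior mean of $G$ is $\pi_0$, so $\mathbb E_0H(G)\le\int e^{\beta\mu}R\,d\pi_0$.

Combining the two bounds,
$$f\ge\frac{e^{-\zeta(1+\log M)}}{\pi_T(R)}\,\pi_T .$$
Finally, $f\ge e^{-y}\pi_T$ implies $\|f-\pi_T\|_{\rm TV}\le1-e^{-y}\le y$. ∎

The same choice of $\zeta$ and $M$ works under the hypothesis of [1], namely $\sigma_\theta^2\le C_1|\mu(\theta)|$. Assume also that $\mu\le C_2$ and $\int\mu\,d\pi_0\ge-C_2$, with $C_2\ge0$. Take $1\le\beta\le n$, and let $n$ be large enough that $\delta=C_1/(2n)\le1$. Then $R\le e^{\delta(2C_2-\mu)}$, and two applications of Jensen's inequality give
$$\pi_T(e^{-\delta\mu})\le\pi_T(e^{-\beta\mu})^{\delta/\beta}=\pi_0(e^{\beta\mu})^{-\delta/\beta}\le e^{\delta C_2}.$$
The error is again $O(\log n/n)$, for all $0\le\lambda\le1$ and $\tau\ge0$.

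## 6 Conclusions and future work

The equivalence between mini-batching and tempering needs neither a normal approximation nor the condition $\lambda<\tau$. That condition reflects a limit of batch-weighted samplers. With stick-breaking updates, the equivalence is exact for polynomial models and Dirichlet process mixtures. In finite dimension it comes with a rate of optimal order in the temperature.

Two limitations remain. First, Theorem 2 is finite-dimensional and weakens as $\alpha_*\to0$, so for Dirichlet process mixtures we have proved convergence without a rate. Second, Theorem 4, like the result of [1], concerns the invariant distribution and makes no claim about speed. Its chain proposes from the prior and takes very small steps, so we expect it to be slow. Combining it with local proposals is a natural next problem.

## A Appendix

### A.1 Proof of Proposition 1

Let $\varepsilon$ be the worst-case error. Datasets with $k$ ones share one target, which we call $\pi^{(k)}$. Summing the unnormalized measures over these datasets gives
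$$\sum_{j=0}^m\binom{n-m}{k-j}W_j,\qquad W_j=\sum_I\ \sum_{y\in\{0,1\}^I,\ |y|=j}w_I(\cdot\,;y).$$
Let $\bar f_k$ be this measure after normalization. It is a mixture of the corresponding $f_x$, so $\|\bar f_k-\pi^{(k)}\|_{\rm TV}\le\varepsilon$. It is also a mixture of the normalized $W_j$, which do not depend on $k$, with weights
$$\Lambda_k(j)\propto\binom{n-m}{k-j}\,W_j([0,1]).$$

For large $n$ we have $m\le n/6$. Take $n/3\le k<k'\le2n/3$, and put $r(j)=\log\big[\binom{n-m}{k'-j}/\binom{n-m}{k-j}\big]$. Then
$$r(j+1)-r(j)=\log\frac{k'-j}{k-j}+\log\frac{n-m-k+j+1}{n-m-k'+j+1}\in\Big[0,\frac{12(k'-k)}n\Big].$$
In particular, $\Lambda_{k'}$ stochastically dominates $\Lambda_k$. Let $\bar\jmath_k\in[0,m]$ be the mean of $\Lambda_k$. Since $12(k'-k)j/n-r(j)$ is nondecreasing in $j$,
$$\mathrm{KL}(\Lambda_k\|\Lambda_{k'})+\mathrm{KL}(\Lambda_{k'}\|\Lambda_k)=\Lambda_{k'}(r)-\Lambda_k(r)\le\frac{12(k'-k)}n(\bar\jmath_{k'}-\bar\jmath_k).$$

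Take an integer grid in $[n/3,2n/3]$ with spacing $\delta n$, where $\delta\sim(m\beta)^{-1/4}$. For large $n$ it has at least $1/(4\delta)$ intervals, and the increments of $\bar\jmath$ sum to at most $m$. Some adjacent pair $k,k'$ therefore has divergence at most $48m\delta^2\to0$. By Pinsker's inequality, $\|\bar f_k-\bar f_{k'}\|_{\rm TV}\to0$.

On the other hand, $\pi^{(k)}$ is a beta law, possibly truncated, that concentrates within $O(\beta^{-1/2})$ of $k/n$. Since $\delta\sqrt\beta\to\infty$, we have $\|\pi^{(k)}-\pi^{(k')}\|_{\rm TV}\to1$. The triangle inequality gives $2\varepsilon\ge1-o(1)$. ∎

### A.2 Proof of Proposition 2

This is a Cramér–Rao argument. If a fraction $p$ of the data are ones, the target is $\pi_p=\mathrm{Beta}(1+\beta p,\,1+\beta(1-p))$. The kernel has the form
$$P_p=\sum_{y\in\{0,1\}^m}p^{|y|}(1-p)^{m-|y|}K_y .$$
For bounded $\psi$, the identity $\pi_p(P_p\psi-\psi)=0$ holds for rational $p\in(0,1)$, and so for all $p\in(0,1)$ by continuity. Differentiating at $p=1/2$ gives
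$$\langle s,(I-P_{1/2})\psi\rangle=\mathbb E\big[Y(\psi(\theta')-\psi(\theta))\big].$$
Here $(\theta,\theta')$ is a stationary transition, $s$ is $\beta\log\frac\theta{1-\theta}$ after centering, and $Y=4|y|-2m$ has $\mathbb EY^2=4m$.

Both sides are continuous in $\psi\in L^2(\pi_{1/2})$, so we may take $\psi=s$. Writing $\mathcal D=\langle s,(I-P_{1/2})s\rangle$, Cauchy–Schwarz gives $\mathcal D\le\sqrt{4m\cdot2\mathcal D}$. Thus $\mathcal D\le8m$.

Finally,
$$\mathrm{Var}\,s=2\beta^2\sum_{r\ge0}(1+\beta/2+r)^{-2}\ge\frac{4\beta^2}{\beta+2}.$$
The gap is at most $\mathcal D/\mathrm{Var}\,s\le2m(\beta+2)/\beta^2$. ∎
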